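# A Sharp Limit on the Total Information Needed to Stabilize Hölder-Perturbed Continuous-Time Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an unstable linear plant is stabilized over a white Gaussian channel, the information in the channel output about an initial state of finite entropy grows at least linearly in time. We determine how much of this limitation survives a small nonlinear perturbation. The nominal plant has controllability index $r\ge2$, has $n_u\ge1$ unstable poles, and has no poles on the imaginary axis. The perturbation is deterministic and time-varying, enters through the input matrix, lasts one unit of time, and has $\alpha$-Hölder norm at most $\varepsilon$. For $0<\alpha<\alpha_*=(2r-2)/(2r-1)$, the information accumulated over the infinite horizon can be finite. For a fixed stabilizing linear state feedback and a fixed initial law of finite entropy and variance, its infimum over perturbations is $\frac{n_u}{\alpha_*-\alpha}\log\frac1\varepsilon+O(\log\log\frac1\varepsilon)$ as $\varepsilon\to0$. The integrated causal estimation error still grows at least linearly, so the I-MMSE identity for total information fails. For $\alpha\ge\alpha_*$ and small $\varepsilon$, the linear lower bound on information persists. The main step is an equation with additive noise whose solution has a density even when its initial point and its whole driving Brownian path are given.

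## 1. Introduction

For a linear time-invariant (LTI) plant, the price of stabilization is the sum $\Lambda$ of the unstable poles. This number appears in the sensitivity integral (Freudenberg and Looze, 1985) and in the least signal-to-noise ratio that permits stabilization (Braslavsky et al., 2007). Information-theoretic treatments derive such constraints from one inequality: the signal $e$ entering the plant must reveal the initial state $x_0$ at a rate no smaller than the plant's rate of instability (Martins and Dahleh, 2008; Li and Hovakimyan, 2013).

Wan, Li and Hovakimyan (2022) built a continuous-time theory on the *total information* $I(e_0^t;x_0)$. Using the theorem of Duncan (1970) and Kadota et al. (1971), their Theorem 3.1 equates it with half the integrated causal minimum mean-square error (MMSE) of the control input. For LTI plants, its rate equals $\Lambda$ under linear control and is at least $\Lambda$ under nonlinear control (their Proposition 3.6 and Lemma 3.7). They state this I-MMSE identity for nonlinear plants with merely measurable, integrable coefficients, and propose total information as a trade-off metric for such plants.

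Duncan's theorem needs the channel input to be a function of the message and the past output. This holds when the plant, driven by $e$, has a strong solution. For fully actuated plants, a bounded drift suffices (Zvonkin, 1974; Veretennikov, 1980). For a chain of $r$ integrators, a Hölder exponent above $(2r-2)/(2r-1)$ suffices (Chaudru de Raynal et al., 2022). Strong solutions can fail to exist for path-dependent drifts (Tsirelson, 1975), for drifts of negative regularity (Hess-Childs and Rowan, 2026), and for critical drifts (Luo and Zhao, 2026). Conditional laws that are not point masses also occur in the flows of Le Jan and Raimond (2002), which are driven by infinite-dimensional noise.

We ask how far the lower bound on total information extends beyond linear plants. The absence of a strong solution does not settle this, because a plant can generate fresh randomness and still retain all of its initial state (Remark 4.6). The paper makes two contributions. Both concern the loops of Section 2.1, whose initial state has finite entropy and variance and whose control has finite energy on $[0,1]$.

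**(C1)** For $0<\alpha<\alpha_*$ and small $\varepsilon$, we construct a perturbation of size $\varepsilon$ such that $x_1$ has a density given $x_0$ and $e_0^1$ (Theorem 4.3). If the controller is a Lipschitz state feedback after time 1, the total information then never exceeds
$$\frac{n_u}{\alpha_*-\alpha}\log\frac1\varepsilon+O\Big(\log\log\frac1\varepsilon\Big)$$
(Theorem 4.4). Its rate is therefore zero, although the MMSE rate of a stable loop is at least $2\Lambda$. This occurs even when the closed-loop state is exactly that of a stable LTI system (Corollary 4.5).

**(C2)** For every perturbation of that size and every mean-square stabilizing controller, we prove a lower bound with the same leading term. For $\alpha\ge\alpha_*$ and small $\varepsilon$, the information rate remains at least $\Lambda$ (Theorem 3.3).

The lower bound uses the transformation of Zvonkin (1974). Separating two solutions through a cascade of random drifts with central-limit scaling is an idea of Hess-Childs and Rowan (2026). We add a density estimate for each step of the cascade, a proof that bounded drifts preserve such estimates, and an infinite repetition of cascades that removes the singular part of the conditional law. We know of no earlier example of this conditional absolute continuity for a bounded Markovian drift and finite-dimensional additive Brownian noise.

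Section 2 formulates the problem. Sections 3 and 4 prove the lower and upper bounds, and Section 5 concludes. Three auxiliary proofs are in the appendices.

*Notations:* $h$, $I$ and $D$ denote differential entropy, mutual information and divergence, in nats. We write $e_s^t$ for the increments of $e$ on $[s,t]$, $\mu_w$ for Wiener measure, and $\gamma$ for both the standard Gaussian law on $\mathbb R^n$ and its density. The positive constants $c,C,\varepsilon_0$ depend only on $A$, $B$ and $\alpha$, and may change between occurrences.

## 2. Preliminaries and Problem Formulation

### 2.1 Perturbed Control Systems

Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ be a controllable pair. Its index $r$ is the least integer with $\operatorname{rank}[B,AB,\dots,A^{r-1}B]=n$. We assume $r\ge2$ and set
$$\alpha_*=\frac{2r-2}{2r-1},\qquad \delta=\alpha_*-\alpha .$$
We assume that $A$ has no eigenvalues on the imaginary axis, and use modal coordinates $x=(x^u,x^s)$ with $A=\operatorname{diag}(A_u,A_s)$. The antistable block $A_u$ has size $n_u\ge1$ and trace $\Lambda$.

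For $0<\alpha\le1$, let $\mathcal G_\alpha(\varepsilon)$ consist of the Borel maps $g:[0,\infty)\times\mathbb R^n\to\mathbb R^m$ that vanish for $t\ge1$ and satisfy
$$|g(t,x)|\le\varepsilon,\qquad |g(t,x)-g(t,x')|\le\varepsilon|x-x'|^\alpha .$$
The plant and the channel are
$$dx_t=[Ax_t+Bg(t,x_t)]\,dt+B\,de_t,\qquad de_t=u_t\,dt+dw_t. \tag{1}$$
A *loop* is an adapted solution of (1) on a filtered probability space, where $w$ is a Brownian motion of the filtration and $u$ is progressively measurable. We use the following assumptions as needed.

**(A1)** $\mathcal D:=1+D(\mu_{x_0}\|\gamma)+\frac12\mathbb E\int_0^1|u_t|^2dt<\infty$, where $\mu_{x_0}$ is the law of $x_0$.

**(A2)** $\sup_{t\ge0}\mathbb E|x_t|^2<\infty$.

**(A3)** For $t\ge1$, $u_t=\kappa(t,x_t)$, where $\kappa$ is Borel, $L$-Lipschitz in $x$, and $\kappa(t,0)=0$.

The divergence in (A1) is finite exactly when $x_0$ has finite entropy and variance. Our object of study is $I(e_0^\infty;x_0)=\lim_{t\to\infty}I(e_0^t;x_0)$.

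### 2.2 Estimates for the Nominal Plant

Let $W_T=\int_0^Te^{At}BB^\top e^{A^\top t}dt$ be the controllability Gramian.

**Lemma 2.1.** *Let $0<T\le1$. For $p(t)=v^\top e^{\pm At}b$ with $v,b\in\mathbb R^n$, put $[p]_T=\max_{0\le j<n}T^j|p^{(j)}(0)|$. Then $|p|+T|p'|\le C[p]_T$ on $[0,T]$, and for $\theta>0$,*
$$\operatorname{Leb}\{t\in[0,T]:|p(t)|<\theta[p]_T\}\le C\theta^{1/(n-1)}T. \tag{2}$$
*Moreover, $W_T\succeq cT^{2r-1}I$ and $|W_T^{-1/2}e^{AT}B|\le CT^{-1/2}$.*

**Proof.** See Appendix A. ∎

Write $\nabla_B=B^\top\nabla$ and $P_sf(x)=\mathbb Ef(e^{As}x+W_s^{1/2}Z)$ with $Z\sim\gamma$. Gaussian integration by parts gives
$$\partial_vP_sf(x)=\mathbb E\big[f(e^{As}x+W_s^{1/2}Z)\,Z^\top W_s^{-1/2}e^{As}v\big]. \tag{3}$$
Hence, for $0<s\le1$ and in each of the $L^1$, supremum and Hölder norms,
$$\|P_sf\|\le C\|f\|,\qquad\|\nabla_BP_sf\|\le Cs^{-1/2}\|f\|. \tag{4}$$

### 2.3 The Plant Driven by Noise Alone

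Let $g$ be Borel with $|g|\le1$, and put $\beta_t=e_t+\int_0^tg(s,x_s)ds$. Then $dx=Ax\,dt+B\,d\beta$, so $(x_0,\beta)$ and $(x,e)$ determine each other. When $u=0$, Girsanov's theorem gives a Markov weak solution of (1), unique in law, from any starting point. In this solution $\beta$ has law $\mathcal E\,d\mu_w$, where
$$\mathcal E=\mathcal E(g)=\exp\Big(\int g^\top d\beta-\tfrac12\int|g|^2dt\Big).$$

For the solution started from $x_s=x$, let $\Pi_{s,t}(x,e;\cdot)$ be the conditional law of $x_t$ given $e_s^t$. Define the *pair kernel*
$$\mathsf K_{s,t}((x,x'),\cdot)=\int\Pi_{s,t}(x,e;\cdot)\otimes\Pi_{s,t}(x',e;\cdot)\,\mu_w(de).$$
The Girsanov formula allows versions that are jointly measurable in $(x,e)$ and in any parameters on which $g$ depends measurably. If $g$ is Lipschitz in $x$, then $\mathsf K_{s,t}$ is the law of two strong solutions driven by the same $e$.

**Lemma 2.2.** *Let $|g|\le1$ and $0\le s<t\le1$.*

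*(a) $\mathsf K_{s,t}=\mathsf K_{s,t'}\mathsf K_{t',t}$ for $s<t'<t$.*

*(b) For almost every $e$, the measure $\int\Pi_{s,t}(x,e;\cdot)\,dx$ has a density $J(\cdot,e)$, and $\int J(y,e)^2\mu_w(de)\le C$ for almost every $y$. Consequently, $\operatorname{Leb}\mathsf K_{s,t}\le C\operatorname{Leb}$ on $\mathbb R^{2n}$.*

*(c) If $(y,y')\sim\mathsf K_{s,t}((x,x'),\cdot)$, then $|y'-y-e^{A(t-s)}(x'-x)|\le C(t-s)$ almost surely.*

*(d) If $g$ is continuous in $x$, then $\mathsf K_{s,t}((x,x'),\cdot)$ is weakly continuous in $x'$.*

**Proof.** See Appendix B. ∎

Let $\mathbb Q$ be the law of $(x,e)$ on $[0,1]$ when $u=0$ and $x_0\sim\gamma$. Let $\mathbb P$ be its law in a given loop. Entropies, informations and unmarked expectations in the next lemma refer to the loop.

**Lemma 2.3.** *Assume $|g|\le1$ and (A1). Then $D(\mathbb P\|\mathbb Q)\le\mathcal D$ and $\mathbb E|x_1|^2\le C\mathcal D$. Let $Y$ be either $e_0^1$ or $(x_0,e_0^1)$.*

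*(a) Suppose that under $\mathbb Q$, $x_1$ has a conditional density $q(\cdot|Y)$ with $\mathbb E_{\mathbb Q}\int q(y|Y)^2\gamma(y)dy\le M$. Then $h(x_1|Y)\ge-\log M-C\mathcal D$.*

*(b) Suppose that $\mathbb E_{\mathbb Q}|x_1-\hat x(Y)|^2\le\ell^2$ for some estimator $\hat x$ and some $\ell>0$. Then any block of $j\ge1$ coordinates of $x_1$ has conditional entropy at most $j\log\ell+C\mathcal D$ given $Y$.*

**Proof.** In the loop, $d\beta=(g+u)dt+dw$. A Brownian motion with adapted drift $b$ has divergence at most $\frac12\mathbb E\int|b|^2dt$ from $\mu_w$ (see Lehec, 2013). Applying this conditionally on $x_0$ gives
$$D(\mathbb P\|\gamma\otimes\mu_w)\le D(\mu_{x_0}\|\gamma)+\tfrac12\mathbb E\int_0^1|g+u|^2dt$$
in the coordinates $(x_0,\beta)$. Subtracting $\mathbb E\log\mathcal E=\mathbb E\int_0^1(g^\top u+\frac12|g|^2)dt$ yields $D(\mathbb P\|\mathbb Q)\le\mathcal D$. The Donsker–Varadhan inequality now gives
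$$\mathbb EF\le\mathcal D+\log\mathbb E_{\mathbb Q}e^F. \tag{5}$$
Taking $F=|x_0|^2/4$ and using (1) shows that $\mathbb E|x_1|^2\le C\mathcal D$.

For (a), the chain rule for divergence gives $-h(x_1|Y)\le\mathcal D+\mathbb E\log q(x_1|Y)$. Apply (5) to $F=\log[q(x_1|Y)\gamma(x_1)]$, for which $\mathbb E_{\mathbb Q}e^F\le M$, and use $-\mathbb E\log\gamma(x_1)\le C\mathcal D$.

For (b), compare the law of the estimation error with the density proportional to $(1+|z|^2/\ell^2)^{-j}$ on $\mathbb R^j$. The entropy is at most
$$j\log\ell+C+j\,\mathbb E\log(1+|x_1-\hat x|^2/\ell^2).$$
By (5), the last expectation is at most $\mathcal D+\log2$. ∎

## 3. Lower Bounds on Total Information

### 3.1 Bounded Perturbations

We first record the part of the linear theory that needs no regularity. Let $\hat u_t=\mathbb E[u_t|e_0^t]$.

**Proposition 3.1.** *Let $g$ be Borel, bounded by 1, and zero for $t\ge1$. Under (A1) and (A2), $x_1^u$ is a function of $e_0^\infty$, and*
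$$h(x_1^u|e_0^1)\ge-C\mathcal D,\qquad I(e_1^t;x_1|e_0^1)\ge\Lambda t-O(1)\quad(t\to\infty). \tag{6}$$
*If (A3) also holds, then*
$$\tfrac12\mathbb E\int_0^t|u_s-\hat u_s|^2ds\ge\Lambda t-O(1). \tag{7}$$

**Proof.** For $t\ge1$, with $B_u$ the corresponding block of $B$,
$$x_1^u=e^{-A_u(t-1)}x_t^u-\int_1^te^{-A_u(s-1)}B_u\,de_s. \tag{8}$$
The first term tends to zero in mean square, so $e_0^\infty$ determines $x_1^u$.

Since $\gamma\le1$, the $\mathbb Q$-density of $x_1$ given $e_0^1$ is at most $J$. Lemmas 2.2(b) and 2.3(a) give $h(x_1|e_0^1)\ge-C\mathcal D$. The second-moment bound gives $h(x_1^s)\le C\mathcal D$, and the first inequality in (6) follows by subadditivity.

By (8) and (A2),
$$h(x_1^u|e_0^t)=h(x_t^u|e_0^t)-\Lambda(t-1)\le O(1)-\Lambda t.$$
This proves the second inequality.

Under (A3), the loop after time 1 has a unique strong solution with locally finite energy, and $u_s$ is a function of $(x_1,e_1^s)$. Apply Duncan's theorem with feedback (Kadota et al., 1971) conditionally on $e_0^1$, with message $x_1$. It states that $I(e_1^t;x_1|e_0^1)=\frac12\mathbb E\int_1^t|u_s-\hat u_s|^2ds$, which gives (7). ∎

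The channel must therefore reveal $x_1^u$ exactly. How much this says about $x_0$ depends on how accurately $(x_0,e_0^1)$ predicts $x_1$.

### 3.2 Hölder Perturbations

**Lemma 3.2.** *Let $g\in\mathcal G_\alpha(\varepsilon)$ with $\varepsilon\le\varepsilon_0$, and let $\hat x=\mathbb E_{\mathbb Q}[x_1|x_0,e_0^1]$. If $\alpha<\alpha_*$, then*
$$\mathbb E_{\mathbb Q}|x_1-\hat x|^2\le C\varepsilon^{2/\delta}.$$
*If $\alpha\ge\alpha_*$, then $x_1=\hat x$ $\mathbb Q$-almost surely.*

**Proof.** See Appendix C. ∎

**Theorem 3.3.** *Let $g\in\mathcal G_\alpha(\varepsilon)$ with $\varepsilon\le\varepsilon_0$, and let the loop satisfy (A1) and (A2). If $\alpha<\alpha_*$, then*
$$I(e_0^\infty;x_0)\ge\frac{n_u}{\delta}\log\frac1\varepsilon-C\mathcal D. \tag{9}$$
*If $\alpha\ge\alpha_*$, then $\liminf_{t\to\infty}I(e_0^t;x_0)/t\ge\Lambda$.*

**Proof.** Since $x_1^u$ is a function of $e_0^\infty$,
$$I(e_0^\infty;x_0)\ge I(x_1^u;x_0|e_0^1)=h(x_1^u|e_0^1)-h(x_1^u|x_0,e_0^1).$$
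The first entropy is at least $-C\mathcal D$ by (6). For $\alpha<\alpha_*$, Lemmas 3.2 and 2.3(b) bound the second by $\frac{n_u}\delta\log\varepsilon+C\mathcal D$. This proves (9).

For $\alpha\ge\alpha_*$, Lemma 3.2 and $\mathbb P\ll\mathbb Q$ show that $x_1$ is a function of $(x_0,e_0^1)$. Thus $I(e_0^t;x_0)\ge I(e_1^t;x_1|e_0^1)$, and (6) applies. ∎

## 4. Perturbations that Attain the Lower Bound

Throughout this section, $0<\alpha<\alpha_*$. We draw $g$ at random, independently of the noise, and fix one realization at the end. A bar on $\mathsf K$ denotes averaging over $g$. By Lemma 2.2(a), averaged kernels compose when the pieces of $g$ on the respective intervals are independent.

### 4.1 A Single Stage

Choose a unit vector $v_0$ with $v_0^\top A^jB=0$ for $0\le j\le r-2$, and put $v_1^\top=v_0^\top A^{r-1}$. Then
$$v_1^\top B\ne0,\qquad |v_0^\top e^{As}B|\le C|s|^{r-1}\quad(|s|\le1). \tag{10}$$

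Take a unit-intensity Poisson process on $\mathbb R$, and give each point $p$ an independent mark $\sigma_p$, uniform on $[0,1]^m$. Define the random profile
$$\psi(z)=\max_p\sigma_p\,\chi(z-p),\qquad\chi(z)=\min\{1,(4-|z|)^+\},$$
where the maximum is componentwise. Each component is 1-Lipschitz with values in $[0,1]$. The profile is stationary, and its restrictions to intervals more than 8 apart are independent.

For a large integer $k$, set
$$\ell=2^{-k},\qquad\eta=k^{-3},\qquad\tau=\ell^{2/(2r-1)},\qquad N=\lceil\eta^{2n+1}/\tau\rceil,$$
$$T=N\tau,\qquad a=\ell^{\alpha_*}T^{-(r-1/2)},\qquad\rho_k=\ell\eta^{-2n}.$$
For large $k$ we have $\eta^{2n+1}\le T\le2\eta^{2n+1}$, $1/\eta\le N\le2^k$, and $\rho_{k-1}\le2\rho_k$. The amplitude $a$ is chosen so that
$$a^2\tau^2N\,T^{2r-2}=\ell^2. \tag{11}$$

*Stage $k$* occupies an interval of length $3\eta$, which we shift to $[0,3\eta)$. Draw $t_0$ uniformly from $[0,\eta]$, put $t_j=t_0+j\tau$, and draw independent copies $\psi_0,\dots,\psi_{N-1}$ of $\psi$. Set
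$$g(t,x)=a\,\psi_j\big(\ell^{-1}v_0^\top e^{-A(t-t_j)}x\big),\qquad t\in[t_j,t_{j+1}),\quad0\le j<N,$$
and $g=0$ on the rest of the stage. This field is bounded by $Ca$ and is $Ca/\ell$-Lipschitz in $x$. Its $\alpha$-Hölder norm is therefore at most
$$Ca\ell^{-\alpha}\le C\,2^{-k\delta}k^{3r(2n+1)}. \tag{12}$$

Let $S_k=\{(x,x'):|v_1^\top(x'-x)|\ge\rho_k\}$ and $M_k=k^{3nr}2^{nk}$.

**Lemma 4.1.** *For large $k$, every $(x,x')\in S_k$, and every Borel set $S\subset\mathbb R^{2n}$, the averaged kernel of stage $k$ satisfies*
$$\bar{\mathsf K}((x,x'),S_{k-1})\ge1-Ck^{-3}, \tag{13}$$
$$\bar{\mathsf K}((x,x'),S)\le CM_k\operatorname{Leb}(S)+Ck^{-3}. \tag{14}$$

**Proof.** Let $\Delta_t=x_t'-x_t$ be the difference of two solutions driven by the same Brownian motion $e$.

*Step 1: initial separation.* Put $p(t)=v_0^\top e^{At}\Delta_0$. Then $[p]_1\ge|v_1^\top\Delta_0|\ge\rho_k$. By (2), $|p(t_0)|\ge\eta^{2n-2}[p]_1$ except with probability $C\eta$. Condition on such a $t_0$. Since $|p'|\le C[p]_1$ and $T\le2\eta^{2n+1}$,
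$$|p(t_j)|\ge\tfrac12\eta^{2n-2}\rho_k\ge4\ell/\eta,\qquad0\le j\le N. \tag{15}$$

*Step 2: one block.* For a profile $\psi$ and a Brownian path $e$ on $[0,\tau]$, define
$$\zeta_s=\ell^{-1}\int_0^sv_0^\top e^{-At}B\,de_t,\qquad z_s=\zeta_s+\frac a\ell\int_0^sv_0^\top e^{-At}B\,\psi(z_t)\,dt,$$
$$\Phi(\psi,e)=a\int_0^\tau e^{-As}B\,\psi(z_s)\,ds.$$
By (10) and $\ell=\tau^{r-1/2}$, the Gaussian martingale $\zeta$ has variance at most $C$. Also $|z_s-\zeta_s|\le Ca\tau^{1/2}\le1$. Thus, outside an event of probability $Ce^{-c/\eta^2}$ determined by $e$, the value $\Phi(\psi,e)$ depends on $\psi$ only through its restriction to $[-1/\eta,1/\eta]$.

With $e^{(j)}$ the noise in block $j$, variation of constants gives
$$e^{-A\tau}\Delta_{t_{j+1}}-\Delta_{t_j}=\Phi\big(\psi_j(\cdot+v_0^\top x'_{t_j}/\ell),e^{(j)}\big)-\Phi\big(\psi_j(\cdot+v_0^\top x_{t_j}/\ell),e^{(j)}\big).$$
If $|v_0^\top\Delta_{t_j}|\ge3\ell/\eta$, the two relevant windows of $\psi_j$ are independent. Given the past, the law of this increment is then within total variation $Ce^{-c/\eta^2}$ of the law of
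$$\xi=\Phi(\psi',e)-\Phi(\psi,e),$$
where $\psi,\psi',e$ are independent and $\psi'$ is a copy of $\psi$.

*Step 3: comparison with a random walk.* Take independent copies $\xi_j$ of $\xi$, and define
$$\tilde\Delta_0=\Delta_{t_0},\qquad\tilde\Delta_{j+1}=e^{A\tau}(\tilde\Delta_j+\xi_j).$$
Then
$$v_0^\top\tilde\Delta_j-p(t_j)=\sum_{i<j}v_0^\top e^{A(j-i)\tau}\xi_i.$$
The summands are independent and symmetric, and by (10) they are bounded by $Ca\tau T^{r-1}$. By Hoeffding's inequality and (11), the sum exceeds $\ell/\eta$ in modulus with probability at most $2e^{-c/\eta^2}$.

In view of (15), $|v_0^\top\tilde\Delta_j|\ge3\ell/\eta$ for all $j\le N$, except with probability $2Ne^{-c/\eta^2}$. Coupling the increments one at a time shows that the laws of $\Delta_{t_N}$ and $\tilde\Delta_N$ are within total variation $CNe^{-c/\eta^2}\le\eta$. The same holds for $\Delta_{3\eta}$ and $\tilde\Delta:=e^{A(3\eta-t_N)}\tilde\Delta_N$.

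*Step 4: a density for the walk.* Call a step *flat* if both of the following hold:

- $\sup_s|\zeta_s|\le1$;
- the Poisson process of $\psi'$ has exactly one point in $[-6,6]$, and that point lies in $[-1,1]$.

This event has probability at least a constant $p_0>0$ and does not involve the marks. In a flat step $|z_s|\le2$, so $\psi'(z_s)$ equals the mark $\sigma$ of that point throughout the step. Hence
$$\Phi(\psi',e)=a\Gamma B\sigma,\qquad\Gamma=\int_0^\tau e^{-As}ds.$$

By Chebyshev's inequality, the set $\mathcal J$ of flat steps has at least $p_0N/2$ elements, except with probability $C/N\le C\eta$. On that event, condition on everything except the marks $\sigma_j$, $j\in\mathcal J$. Then
$$\tilde\Delta=\text{const}+aH\sum_{j\in\mathcal J}e^{-Aj\tau}B\sigma_j,\qquad H=e^{A(3\eta-t_0)}\Gamma=\tau(I+O(\eta)).$$
This is an affine image of the uniform law on a cube, so it is log-concave. Let $\Sigma$ be its covariance.

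For each unit vector $v$, controllability provides a column $b$ of $B$ such that $p_v(t)=v^\top e^{-At}b$ has $[p_v]_T\ge cT^{r-1}$. If $|p_v(j\tau)|<\theta[p_v]_T$, then $|p_v|<(\theta+C/N)[p_v]_T$ on $[j\tau,(j+1)\tau]$. By (2), for a small constant $\theta$ this occurs for at most $p_0N/4$ indices $j<N$. Therefore
$$\sum_{j\in\mathcal J}p_v(j\tau)^2\ge cNT^{2r-2},$$
and (11) gives $\Sigma\succeq c\ell^2I$. Also $v_1^\top He^{-Aj\tau}B=\tau(v_1^\top B+O(\eta))$. Since $r\ge2$,
$$v_1^\top\Sigma v_1\ge ca^2\tau^2N\ge c\ell^2/T^2.$$

A log-concave law on $\mathbb R^d$ with covariance $\Sigma\succ0$ has density at most $C_d(\det\Sigma)^{-1/2}$ (Lovász and Vempala, 2007). The conditional densities of $\tilde\Delta$ and $v_1^\top\tilde\Delta$ are thus at most $C\ell^{-n}$ and $CT/\ell$, respectively. Since $\rho_kT/\ell\le2\eta$, the second bound proves (13). The first gives, for Borel $f$ with $0\le f\le1$,
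$$\mathbb Ef(\Delta_{3\eta})\le C\ell^{-n}\int f+C\eta. \tag{16}$$

*Step 5: the pair.* On $[2\eta,3\eta]$ we have $g=0$. Given the past at time $2\eta$, the difference $\Delta_{3\eta}$ is fixed, while $x_{3\eta}$ is Gaussian with covariance $W_\eta$. Its density is at most $C\eta^{-nr}$ by Lemma 2.1. Applying (16) to
$$f(z)=\min\big\{1,\ C\eta^{-nr}\operatorname{Leb}\{y:(y,y+z)\in S\}\big\}$$
proves (14). ∎

### 4.2 Repeated Cascades

*Cascade $k$* consists of independent stages $\dots,k+2,k+1,k$, placed consecutively in this order. The stages accumulate at its initial time, and its length is $\sum_{i\ge k}3i^{-3}$.

**Lemma 4.2.** *For large $k$, the averaged kernel of cascade $k$ satisfies*
$$\bar{\mathsf K}((x,x'),S)\le CM_k\operatorname{Leb}(S)+2^{-n-1} \tag{17}$$
*for every Borel set $S$ and every $(x,x')$, including $x=x'$.*

**Proof.** Start the cascade at time 0, and let $s_i\downarrow0$ be the starting time of stage $i$. Suppose first that $v_1^\top(x'-x)\ne0$. Since $\rho_i\to0$, Lemma 2.2(c) places the pair in $S_i$ at time $s_i$ almost surely, for all large $i$. Repeated use of (13) gives
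$$\bar{\mathsf K}_{0,s_k}((x,x'),S_k)\ge1-C\sum_{i>k}i^{-3}.$$
By Lemma 2.2(d) and dominated convergence, the averaged kernel is weakly continuous in $x'$. Since $S_k$ is closed, the inequality extends to every $x'$ by the portmanteau theorem. Now apply (14) to the last stage. The total error is at most $Ck^{-2}\le2^{-n-1}$. ∎

**Theorem 4.3.** *For $0<\alpha<\alpha_*$ and $\varepsilon\le\varepsilon_0$, there is a deterministic $g\in\mathcal G_\alpha(\varepsilon)$ with the following property. Under $\mathbb Q$, the state $x_1$ has a conditional density $q(\cdot|x_0,e_0^1)$, and*
$$\mathbb E_{\mathbb Q}\int q(y|x_0,e_0^1)^2\gamma(y)\,dy\le\varepsilon^{-n/\delta}\Big(\log\frac1\varepsilon\Big)^C. \tag{18}$$

**Proof.** By (12), we can choose
$$k_0=\delta^{-1}\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$$
so that every stage with $k\ge k_0$ has Hölder norm at most $\varepsilon$. Starting at time 0, run independent cascades $k_0,k_0+1,k_0+2,\dots$ in succession. Their total length is at most $C/k_0<1$. Set $g=0$ at all other times. Every realization lies in $\mathcal G_\alpha(\varepsilon)$.

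By (17) and the Hahn decomposition, cascade $k$ maps a measure of mass $\theta$ to the sum of two measures. One is at most $C\theta M_k\operatorname{Leb}$, and the other, the remainder, has mass at most $2^{-n-1}\theta$.

Start from the point mass at $(x,x)$. After each cascade, carry the first part directly to time 1 by a single application of Lemma 2.2(b), and pass the remainder to the next cascade. The masses of the remainders tend to zero, so
$$\bar{\mathsf K}_{0,1}((x,x),\cdot)\le C\sum_{j\ge0}2^{-(n+1)j}M_{k_0+j}\operatorname{Leb}\le CM_{k_0}\operatorname{Leb}. \tag{19}$$
Here we used $M_{k_0+j}\le2^{nj}(1+j)^{3nr}M_{k_0}$.

Let $\varphi_i$ be smooth probability densities forming an approximate identity, and set $q_i=\Pi_{0,1}(x_0,e;\cdot)*\varphi_i$. By (19), the mean of $q_i(y)^2$ over $(g,x_0,e)$ is at most $CM_{k_0}$ for every $y$. Fatou's lemma gives
$$\mathbb E\liminf_{i\to\infty}\int q_i^2\gamma\le CM_{k_0}.$$
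Whenever this lower limit is finite, a subsequence of $(q_i)$ converges weakly in $L^2(\gamma)$. Its limit is a density $q$ of $\Pi_{0,1}(x_0,e;\cdot)$, and $\int q^2\gamma$ is at most the lower limit. Some realization of $g$ therefore satisfies $\mathbb E_{\mathbb Q}\int q^2\gamma\le CM_{k_0}$. The choice of $k_0$ gives (18). ∎

### 4.3 Stabilization with Finite Total Information

**Theorem 4.4.** *Let $g$ be the perturbation of Theorem 4.3. Every loop satisfying (A1) and (A3) has*
$$I(e_0^\infty;x_0)\le\frac{n_u}{\delta}\log\frac1\varepsilon+C\log\log\frac1\varepsilon+C(1+L^2)\mathcal D. \tag{20}$$

**Proof.** By the chain rule, for $t\ge1$,
$$I(e_0^t;x_0)\le I(e_0^1;x_0)+I(x_1^u;x_0|e_0^1)+I(e_1^t;x_0,x_1|e_0^1,x_1^u). \tag{21}$$
Under $\mathbb Q$, $x_0$ and $e_0^1$ are independent. The first term is thus at most $D(\mathbb P\|\mathbb Q)\le\mathcal D$.

Put $Y=(x_0,e_0^1)$. Theorem 4.3 and Lemma 2.3(a) give
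$$h(x_1|Y)\ge-\frac n\delta\log\frac1\varepsilon-C\log\log\frac1\varepsilon-C\mathcal D.$$
Lemmas 3.2 and 2.3(b) give
$$h(x_1^s|Y)\le-\frac{n-n_u}\delta\log\frac1\varepsilon+C\mathcal D,$$
where the entropy of an empty block is zero. Now use $h(x_1^u|Y)\ge h(x_1|Y)-h(x_1^s|Y)$ and $h(x_1^u|e_0^1)\le C\mathcal D$. The second term of (21) is at most
$$\frac{n_u}\delta\log\frac1\varepsilon+C\log\log\frac1\varepsilon+C\mathcal D.$$

By (A3), the law of $e_1^t$ given the past at time 1 depends only on $x_1$. Call it $\nu_{x_1}$. The third term of (21) is at most $\mathbb ED(\nu_{x_1}\|\nu_{(x_1^u,0)})$. Evaluated on the same path $e$, the drifts defining these two laws differ at time $1+\theta$ by at most $L|e^{A_s\theta}x_1^s|$. By Girsanov's theorem, that term is at most
$$\frac{L^2}2\int_0^\infty\mathbb E|e^{A_s\theta}x_1^s|^2d\theta\le CL^2\mathcal D.$$
Letting $t\to\infty$ proves (20). ∎

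The same perturbation works for all initial laws and controllers covered by the theorem. Some restriction such as (A3) is necessary, since a controller with memory could store $x_0$ and transmit it deliberately.

**Corollary 4.5.** *Fix $0<\alpha<\alpha_*$, a gain $K$ with $A+BK$ Hurwitz, and an initial law of finite entropy and variance. Use either the controller $u_t=Kx_t$ or the controller $u_t=Kx_t-g(t,x_t)$. Then, as $\varepsilon\to0$,*
$$\inf_{g\in\mathcal G_\alpha(\varepsilon)}I(e_0^\infty;x_0)=\frac{n_u}{\alpha_*-\alpha}\log\frac1\varepsilon+O\Big(\log\log\frac1\varepsilon\Big).$$
*For the perturbation of Theorem 4.3,*
$$\lim_{t\to\infty}\frac{I(e_0^t;x_0)}t=0<\Lambda\le\liminf_{t\to\infty}\frac1{2t}\mathbb E\int_0^t|u_s-\hat u_s|^2ds. \tag{22}$$

**Proof.** The second controller gives $dx=(A+BK)x\,dt+B\,dw$. The first adds the bounded drift $Bg$, so its loop exists and is unique in law by Girsanov's theorem. Both loops satisfy (A1)–(A3), with $\mathcal D$ bounded uniformly over $|g|\le1$. Apply Theorems 3.3 and 4.4 and Proposition 3.1. ∎

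For example, the linearized inverted pendulum has $r=2$ and $n_u=1$. With $\alpha=1/2$, the infimum is asymptotic to $6\log(1/\varepsilon)$.

Under the second controller, the state is exactly that of the nominal LTI loop, and every signal is a causal function of $(x_0,w)$. Thus (22) does not arise from an ill-posed closed loop. It shows that Theorem 3.1 of Wan et al. (2022) needs an explicit hypothesis that $u$ is a function of the message and the past channel output. Their general plant model does not guarantee this.

**Remark 4.6.** One cascade already destroys strong solvability, by (17) with $S$ the diagonal. It does not erase the initial state. If $g$ consists of one cascade starting at time 0, then it is Lipschitz in $x$ on $[s,1]$ for every $s>0$. Integrating backward from $(x_1,e_0^1)$ recovers each $x_s$, and hence $x_0$. When all poles are unstable, Proposition 3.1 then gives $I(e_0^\infty;x_0)=\infty$ under (A1) and (A2).

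## 5. Conclusion

For the underactuated plants considered here, the linear lower bound on total information survives all sufficiently small $\alpha$-Hölder perturbations exactly when $\alpha\ge(2r-2)/(2r-1)$. Below this exponent, a deterministic perturbation of size $\varepsilon$ can act like an unobserved random displacement of size $\varepsilon^{1/(\alpha_*-\alpha)}$, up to logarithmic factors. The lower bound on causal MMSE survives in both regimes. We have not determined whether the $\log\log(1/\varepsilon)$ term is necessary, or what the corresponding law is for time-invariant perturbations.

## Appendix A: Proof of Lemma 2.1

Assume $p\not\equiv0$ and put $\tilde p(t)=p(Tt)$. By the Cayley–Hamilton theorem, the vector $(\tilde p,\tilde p',\dots,\tilde p^{(n-1)})$ solves a linear system whose coefficients are bounded uniformly in $T\le1$. On $[0,1]$, its norm is therefore comparable to $[p]_T$, and its derivative has norm at most $C[p]_T$. This proves the first claim.

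It also lets us divide $[0,1]$ into at most $C$ intervals, on each of which $|\tilde p^{(j)}|\ge c[p]_T$ for some $j<n$. If $|f^{(j)}|\ge\mu$ on an interval and $j\ge1$, then $\{|f|\le\theta\}$ has measure at most $C_j(\theta/\mu)^{1/j}$ there (Carbery et al., 1999). For $j=0$, that set is empty when $\theta<\mu$. This proves (2) for small $\theta$, and the remaining values follow by enlarging $C$.

For each column $b$ of $B$, let $p_b(t)=v^\top e^{At}b$. By (2),
$$v^\top W_Tv=\sum_b\int_0^Tp_b^2\,dt\ge cT\max_b[p_b]_T^2.$$
The definition of $r$ gives $\max_b[p_b]_T\ge cT^{r-1}|v|$. The first claim gives $\max_b[p_b]_T\ge c|v^\top e^{AT}B|$. These yield the two Gramian estimates. ∎

## Appendix B: Proof of Lemma 2.2

(a) Given the past at time $t'$, the pair $(x_t,e_{t'}^t)$ has law $\Pi_{t',t}(x_{t'},e;dy)\mu_w(de)$. Its noise marginal does not depend on $x_{t'}$. Hence, for each starting point, $\Pi_{s,t}=\Pi_{s,t'}\Pi_{t',t}$ for almost every noise path. Take tensor products and integrate over the two independent pieces of noise.

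(b) Take $s=0$. Let $\mathbb E_x$ denote expectation with $x_0=x$ and $\beta\sim\mu_w$, and put $R_tf(x)=\mathbb E_x[\mathcal E(4g)f(x_t)]$. For bounded Borel $f$,
$$f(x_t)=P_tf(x)+\int_0^t\nabla_BP_{t-\theta}f(x_\theta)^\top d\beta_\theta. \tag{23}$$
Together with $d\mathcal E(4g)=4\mathcal E(4g)g^\top d\beta$, this gives
$$R_tf=P_tf+\int_0^tR_\theta\big[4g(\theta,\cdot)^\top\nabla_BP_{t-\theta}f\big]d\theta.$$
Iterate this identity. By (4), the $j$-th term has $L^1$ norm at most $C^{j+1}\|f\|_1/\sqrt{j!}$, and the remainder tends to zero in supremum norm. Thus $\|R_tf\|_1\le C\|f\|_1$.

For fixed $\beta$, change variables from $x_0$ to $y=x_t$. The Jacobian is the constant $e^{t\operatorname{tr}A}$. Let $\mathbb E^y$ denote expectation over $\beta\sim\mu_w$ with $y$ fixed. Since $\mathcal E(g)^4\le e^6\mathcal E(4g)$, the $L^1$ bound gives $\mathbb E^y\mathcal E(g)^4\le C$ for almost every $y$.

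With $y$ fixed, the state is adapted to the time reversal of $\beta$. Girsanov's theorem in reversed time provides a density $\tilde{\mathcal E}$ under which $e=\beta-\int g\,d\theta$ is Brownian, and $\mathbb E^y\tilde{\mathcal E}^{-2}\le e^3$. For $F\ge0$, the Cauchy–Schwarz inequality gives
$$\mathbb E^y[\mathcal E F(e)]\le\big(\mathbb E^y[\tilde{\mathcal E}F(e)^2]\big)^{1/2}\big(\mathbb E^y\mathcal E^4\;\mathbb E^y\tilde{\mathcal E}^{-2}\big)^{1/4}\le C\|F\|_{L^2(\mu_w)}.$$
The joint measure of $(x_t,e)$, started from Lebesgue measure, therefore has a density $J$ with respect to $\operatorname{Leb}\otimes\mu_w$, and $\|J(y,\cdot)\|_{L^2(\mu_w)}\le C$. The density of $\operatorname{Leb}\mathsf K_{0,t}$ is $\int J(y,e)J(y',e)\mu_w(de)\le C$.

(c) By (1), $\Pi_{s,t}(x,e;\cdot)$ is supported within distance $C(t-s)$ of $e^{A(t-s)}x+\int_s^te^{A(t-\theta)}B\,de_\theta$.

(d) Let $x_i'\to x'$, and keep $\beta\sim\mu_w$ fixed. The paths $x$ and $e$ converge uniformly, and $\mathcal E$ converges in $L^2$. Hence the laws of $(x_t,e)$ converge weakly. Their noise marginal is always $\mu_w$. By approximation in $L^1(\mu_w)$, the expectations of $F(e)f'(x_t)$ converge for every bounded Borel $F$ and bounded continuous $f'$. Take $F(e)=\int f\,d\Pi_{s,t}(x,e;\cdot)$ with $f$ bounded and continuous. The products $f\otimes f'$ determine weak convergence. ∎

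## Appendix C: Proof of Lemma 3.2

For $\alpha\ge\alpha_*$ we have $\mathcal G_\alpha(\varepsilon)\subset\mathcal G_{\alpha_*}(2\varepsilon)$, so assume $\alpha\le\alpha_*$. Write $\|\cdot\|_\alpha$ for the Hölder norm. For $F=P_sf$ or $F=\nabla_BP_sf$, we claim that
$$|F(x+v)-F(x)|\le C\|f\|_\alpha\,s^{-1/2}\min\big\{|v|^\alpha,\ |v|\,s^{-(r-1/2)(1-\alpha)}\big\}. \tag{24}$$
The first bound follows from (3). For the second, mollify $f$ at scale $\theta=s^{r-1/2}$. The smooth part is $C\|f\|_\alpha\theta^{\alpha-1}$-Lipschitz. The remainder is bounded by $C\|f\|_\alpha\theta^\alpha$, and one further Gaussian integration by parts costs a factor $C/\theta$ by Lemma 2.1. The same argument allows us to drop $s^{-1/2}$ when $F=P_sf$, and to replace $r$ by 1 when $v$ lies in the range of $B$.

Consider the equations
$$U(t,\cdot)=\int_t^1P_{s-t}f(s,\cdot)\,ds,\qquad V=(\partial_xU)B,\qquad f=(I+V)g.$$
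By (4), for small $\varepsilon$ they define a contraction for $V$ in the norm $\sup_t\|V(t,\cdot)\|_\alpha$. Its fixed point has $\sup_t\|f(t,\cdot)\|_\alpha\le C\varepsilon$.

When $\beta$ is Brownian, (23) and the stochastic Fubini theorem give
$$U(t,x_t)-U(0,x_0)+\int_0^tf(s,x_s)\,ds=\int_0^tV(s,x_s)\,d\beta_s.$$
This persists under the equivalent law $\mathbb Q$. Substituting $d\beta=g\,dt+de$ yields
$$\int_0^tg(s,x_s)\,ds=U(0,x_0)-U(t,x_t)+\int_0^tV(s,x_s)\,de_s. \tag{25}$$

Take two copies $x,x'$ of the state path that are conditionally independent given $(x_0,e_0^1)$. Then $e$ is Brownian in their joint filtration (Yamada and Watanabe, 1971). Put $\Delta=x'-x$ and $y(t)=\sup_{s\le t}\mathbb E|\Delta_s|^2$, which is finite. We have $\mathbb E_{\mathbb Q}|x_1-\hat x|^2\le y(1)/2$, and
$$\Delta_t=BG_t+\int_0^tAe^{A(t-s)}BG_s\,ds,\qquad G_t=\int_0^t[g(s,x_s')-g(s,x_s)]\,ds. \tag{26}$$

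Suppose first that $\alpha<\alpha_*$, so that $(r-\frac12)(1-\alpha)>\frac12$. Integrate (24) in $s$, splitting at $s=|v|^{2/(2r-1)}$. The increments of $U$ and $V$ are then at most $C\varepsilon|v|^{1-\delta}$. Equations (25) and (26), Itô's isometry and Jensen's inequality give
$$y(1)\le C\varepsilon^2y(1)^{1-\delta}.$$
Hence $y(1)\le C\varepsilon^{2/\delta}$.

Suppose now that $\alpha=\alpha_*$. By the variants of (24), $U$ is $C\varepsilon$-Lipschitz, and $V$ is $C\varepsilon$-Lipschitz along the range of $B$. Let $v^\perp$ be the component of $v$ orthogonal to that range. For $\lambda\ge1$, use (4) for $s<e^{-2\lambda}$ and (24) otherwise. This gives
$$|V(t,x+v)-V(t,x)|\le C\big(|v|+\lambda|v^\perp|+e^{-\lambda}\big).$$
Since $\dot\Delta^\perp=(A\Delta)^\perp$, we have $\mathbb E|\Delta_s^\perp|^2\le C\int_0^sy$. Using (25) and (26), and absorbing the $U$ term for small $\varepsilon$, we obtain
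$$y(t)\le Ce^{-2\lambda}+C\int_0^t\Big(y(s)+\lambda^2\int_0^sy\Big)ds.$$
Grönwall's inequality, applied to $y(t)+\lambda\int_0^ty$, gives $y(t)\le Ce^{-2\lambda+C\lambda t}$. Letting $\lambda\to\infty$ shows that $y=0$ on $[0,1/C]$. Finitely many repetitions give $y(1)=0$. ∎
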